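# The Price of Removing the Square Root from Error Bounds for Overdetermined Monotone Generalized Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the monotone generalized linear complementarity problem (GLCP) in $n$ variables over a polyhedral cone in $\mathbb R^m$ that is not a subspace. Sun and Wang (2013) proposed an error bound for it without the usual square root term. We show that removing this term has a price when $n<m$. Suppose that a locally Lipschitz residual, computed from the values of the two mappings, gives global error bounds with exponent above $1/2$ on all solvable strongly monotone problems. Then on one of them it has a *trap*, that is, a bounded component of a level set containing no solution. Both the exponent $1/2$ and the condition $n<m$ are sharp. Over the orthant, any function within a fixed factor of the natural residual can be forced to have $2^n-1$ traps. For strongly monotone problems of given conditioning, we find the exact worst-case factor by which the natural residual must be distorted to remove all traps, and we construct a residual that attains it.

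**Keywords** GLCP · Error bound · Natural residual · Level set · Spurious local minimizer

## 1 Introduction

Given affine mappings $F,G:\mathbb R^n\to\mathbb R^m$ and a polyhedral cone $\mathcal K$, the GLCP asks for a point at which $F$ lies in $\mathcal K$, $G$ lies in the dual cone, and the two are orthogonal. It is the affine case of the problem treated in [1, 2]. A residual for such a problem has two uses: it estimates the distance to the solution set, and it serves as an objective to be minimized.

For monotone problems, the sum of the infeasibility and the complementarity gap is convex. Its error bound, however, contains a square root term [3, 4], which can be dropped if there is a non-degenerate solution [4, 5]. Sun and Wang [6] pass to the natural residual and state a bound that needs neither the square root nor non-degeneracy. Their statement is too strong (Example 3.2). Still, the natural residual gives such a bound on bounded sets [7], and globally for strongly monotone problems.

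For the classical monotone problem, this change does no harm to minimization. The Fischer–Burmeister residual is equivalent to the natural residual [8], and every stationary point of its square is a solution [9]. For strongly monotone linear problems, the implicit Lagrangian with a suitable parameter is even convex [10], and it is equivalent to the squared natural residual [11]. These results, like the stationarity results in [1, 2], concern $n=m$.

The hypotheses of [6] also admit *overdetermined* problems, with $n<m$. We ask whether the result of [6] can be improved by a residual that avoids the square root and whose level sets never cut a point off from the solutions. For cones that are not subspaces, we prove the following.

- Among locally Lipschitz functions of $(F(x),G(x))$ that have no traps on solvable monotone problems of full column rank, the best error bound exponent on strongly monotone problems is $1$ if $n=m$ and $1/2$ if $n<m$ (Theorem 3.1).
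- Over the orthant, problems satisfying all the hypotheses of [6] force $2^n-1$ traps on every continuous function within a prescribed factor of the natural residual, whenever $n<m$ (Theorem 3.2). For $n=m-1$, one trap can cover all but an exponentially small fraction of the feasible set (Theorem 3.3).
- Let $k<1$ bound the conditioning parameter (2), and let $n<m$. The least distortion of the natural residual that removes all traps is $1$ for $k\le1/\sqrt2$, and exactly $1/(2k\sqrt{1-k^2})$ for larger $k$ (Theorem 3.4).

It has been known since [3] that the square root is needed for the particular residual used there. Our lower bounds assume neither a formula nor convexity, and we know of no earlier bound of this kind. The constructions borrow the cube of Klee and Minty [12], a variant of Murty's triangular matrix [13], Minty's coordinates [14], and the supremum that defines the Fitzpatrick function [15].

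## 2 Preliminaries

Let $F(x)=Mx+p$ and $G(x)=Nx+q$, where $M,N\in\mathbb R^{m\times n}$. Fix a polyhedral cone $\mathcal K\subseteq\mathbb R^m$ with dual cone $\mathcal K^\circ=\{u\mid u^\top v\ge0\ \forall v\in\mathcal K\}$, and put
$$\mathcal C=\{(a,b)\mid a\in\mathcal K,\ b\in\mathcal K^\circ,\ a^\top b=0\}.$$
The solution set of the instance $(M,N,p,q)$ is $X^*=\{x\mid (F(x),G(x))\in\mathcal C\}$. All norms are Euclidean, and $P_{\mathcal K}$ is the projection onto $\mathcal K$.

**Assumption 2.1** The set $X^*$ is nonempty, $h^\top M^\top Nh\ge0$ for all $h$, and $\binom MN$ has full column rank.

We call such an instance *admissible*. The identity
$$\|(M+N)h\|^2-\|(M-N)h\|^2=4h^\top M^\top Nh \tag{1}$$
shows that $M+N$ is then injective. Hence $n\le m$, and
$$k(M,N):=\max_{h\ne0}\frac{\|(M-N)h\|}{\|(M+N)h\|}\in[0,1]. \tag{2}$$
An admissible instance is *strongly monotone* if $M^\top N$ is positive definite, or equivalently if $k(M,N)<1$.

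For $\mathcal K=\mathbb R^m_+$, the hypotheses of [6, Theorem 3.4] amount to Assumption 2.1 and the existence of $\hat x$ with $F(\hat x)>0$ and $G(\hat x)>0$. We call an instance over $\mathbb R^m_+$ *regular* if it satisfies these hypotheses, is strongly monotone, and has a solution with $F(x^*)+G(x^*)>0$.

To a pair $w=(a,b)$ we attach the coordinates $y=(a-b)/2$ and $z=(a+b)/2$. The reflection $R(y)=2P_{\mathcal K}(y)-y$ is nonexpansive. The *natural residual* is
$$r(w)=\|a-P_{\mathcal K}(a-b)\|=\|z-R(y)\|, \tag{3}$$
and $\mathcal C=\{w\mid z=R(y)\}$. Over the orthant, $r=\|\min\{a,b\}\|$ is the residual of [6].

**Definition 2.1** A *residual* is a locally Lipschitz function $\psi:\mathbb R^{2m}\to\mathbb R_+$ with zero set $\mathcal C$. On a given instance we write $\psi(x)$ for $\psi(F(x),G(x))$. The residual *has exponent* $\alpha\in(0,1]$ if every strongly monotone instance, in any number of variables, admits $\eta>0$ such that
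$$\operatorname{dist}(x,X^*)\le\eta\,\big(\psi(x)+\psi(x)^\alpha\big)\qquad\forall x. \tag{4}$$

As in [6], the constant $\eta$ may depend on the instance. Replacing $z$ by $R(y)$ moves $w$ into $\mathcal C$ by a distance $\sqrt2\,r(w)$. Therefore, on each bounded set, every residual satisfies
$$\psi\le Lr\quad\text{for some constant }L. \tag{5}$$

**Definition 2.2** A *trap* of a continuous function $f:\mathbb R^n\to\mathbb R$ is a bounded connected component of a level set $\{x\mid f(x)<\epsilon\}$ that does not meet $X^*$.

No continuous path along which $f$ is nonincreasing can leave a trap. A trap is open and $f=\epsilon$ on its boundary, so it contains a local minimizer of $f$ that is not a solution. If $f\ge0$, then $f$ and $f^2$ have the same traps.

The following estimate is standard; compare [16].

**Lemma 2.1** *On a strongly monotone instance with solution $x^*$,*
$$\|(M+N)(x-x^*)\|\le \frac{2\,r(x)}{1-k(M,N)}\qquad\forall x .$$
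*Hence the solution is unique, $r$ has bounded level sets, and $r$ has exponent $1$.*

*Proof* Let $(y,z)$ and $(y^*,z^*)$ be the coordinates of $(F,G)$ at $x$ and $x^*$. By (3),
$$\|z-z^*\|\le r(x)+\|R(y)-R(y^*)\|\le r(x)+k(M,N)\|z-z^*\|. \qquad\square$$

## 3 Main Results

We begin with coordinates in which the natural residual is explicit.

**Lemma 3.1** *Let $1\le d<m$. Suppose that $\mathcal K=\mathbb R^m_+$, or that $d=1$ and $\mathcal K$ is not a subspace. For every $\rho>0$ there are $v\in\mathcal K$ and an orthogonal map $J$ of $\mathbb R^{2m}$ that preserves the form $a^\top b$, such that*
$$r\big((v,0)+J(a,b)\big)^2=\sum_{i\le d}\min\{a_i,b_i\}^2+\sum_{i>d}b_i^2\qquad\text{whenever }\|a-b\|\le\rho. \tag{6}$$

*Proof* For the orthant, let $J$ be the identity, and let $v_i=0$ for $i\le d$ and $v_i=\rho$ for $i>d$.

Otherwise, take $v$ in the relative interior of a facet of $\mathcal K$, and let $e_1\in\operatorname{span}\mathcal K$ be the inner unit normal of that facet. Near $v$, the cone coincides with $H=\{u\in\operatorname{span}\mathcal K\mid e_1^\top u\ge0\}$, so $P_{\mathcal K}=P_H$ near $v$. After multiplying $v$ by a large scalar, this holds within distance $\rho$ of $v$.

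Extend $e_1$ to an orthonormal basis of $\mathbb R^m$ whose first $l$ vectors span $\operatorname{span}\mathcal K$. Define $J(a,b)=(\tilde a,\tilde b)$ by
$$\tilde a=\sum_{i\le l}a_ie_i+\sum_{i>l}b_ie_i,\qquad \tilde b=\sum_{i\le l}b_ie_i+\sum_{i>l}a_ie_i .$$
Then $\|\tilde a-\tilde b\|=\|a-b\|$, and
$$v+\tilde a-P_H(v+\tilde a-\tilde b)=\min\{a_1,b_1\}e_1+\sum_{i>1}b_ie_i. \qquad\square$$

We can therefore specify an instance by affine functions $a(x),b(x)$, setting $(F,G)=(v,0)+J(a,b)$. Since $J$ preserves $\|a+b\|$ and $\|a-b\|$, the quantities in (1) and (2) can be computed from $a(x)$ and $b(x)$.

Let $d\le n<m$, with $\mathcal K$ and $d$ as in Lemma 3.1. Put
$$\sigma(x)=\sum_{i\le d}x_i,\qquad c_i(x)=4^i-3\sum_{j<i}x_j .$$
For $0<t\le1$, define the instance $\mathcal P_t$ by
$$(a_i,b_i)=\begin{cases}\big(tx_i,\ t(c_i(x)-x_i)\big),& i\le d,\\ (tx_i,\ tx_i),& d<i\le n,\\ \big((1+2t^2)\sigma(x),\ 2t^2\sigma(x)\big),& n<i\le m.\end{cases} \tag{7}$$
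Choose $\rho$, independent of $t$, so that $\|a-b\|\le\rho$ on $E=\{x\mid |x_i|\le4^d+1\text{ for }i\le d\}$. This is possible because $a-b$ depends only on $x_1,\dots,x_d$.

The first block of (7) describes a Klee–Minty cube, all of whose vertices are complementary. It is not monotone. The last block restores monotonicity while adding only $O(t^2)$ to the residual.

**Lemma 3.2** *The instance $\mathcal P_t$ is strongly monotone with $X^*=\{0\}$, and it is regular if $\mathcal K=\mathbb R^m_+$. On $E$,*
$$r(x)^2=t^2g(x)^2+4(m-n)t^4\sigma(x)^2, \tag{8}$$
*where*
$$g(x)=\Big(\sum_{i\le d}\min\{x_i,c_i(x)-x_i\}^2+\sum_{d<i\le n}x_i^2\Big)^{1/2}.$$
*The function $g$ has exactly $2^d$ zeros. Their pairwise distances are at least $4$, and the closed unit balls around them lie in $E$.*

*Proof* For $h\ne0$, the identity $2\sum_{j<i\le d}h_ih_j=\sigma(h)^2-\sum_{i\le d}h_i^2$ gives
$$\frac{h^\top M^\top Nh}{t^2}=\frac12\sum_{i\le d}h_i^2+\sum_{d<i\le n}h_i^2+\Big(2(m-n)(1+2t^2)-\frac32\Big)\sigma(h)^2>0 .$$
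Formula (8) follows from (6). It gives $r(0)=0$, so $X^*=\{0\}$ by Lemma 2.1.

Over the orthant, $G_i(0)=4^it>0$ for $i\le d$, and $F_i(0)=\rho>0$ for $i>d$. Both $F$ and $G$ are positive at any sufficiently small positive $x$. Thus the instance is regular.

At a zero of $g$ we have $x_i=0$ for $i>d$, and the other coordinates are determined in turn. If $0\le x_j\le4^j$ for all $j<i$, then $4\le c_i(x)\le4^i$. The $i$th term of $g$ then vanishes exactly when $x_i\in\{0,c_i(x)\}$. This yields $2^d$ zeros, all with $0\le x_i\le4^i$. Any two of them differ by at least $4$ in the first coordinate in which they differ. $\square$

We can now determine the best exponent that is compatible with the absence of traps.

**Theorem 3.1** *Suppose that $\mathcal K$ is not a subspace.*

1. *If $1\le n<m$, every residual with an exponent $\alpha>1/2$ has a trap on some strongly monotone instance in $n$ variables. For $\mathcal K=\mathbb R^m_+$, this instance can be taken regular.*
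2. *The residual $\varphi(a,b)=\operatorname{dist}(a,\mathcal K)+\operatorname{dist}(b,\mathcal K^\circ)+(a^\top b)_+$ has exponent $1/2$ and has no trap on any admissible instance.*
3. *The residual $r$ has exponent $1$ and has no trap on any admissible instance with $n=m$.*

*Proof* (1) Let $\psi$ have exponent $\alpha>1/2$, and take $\mathcal P_t$ with $d=1$. The zeros of $g$ are $0$ and $\bar x=(4,0,\dots,0)^\top$. The pair $(F(\bar x),G(\bar x))$ stays bounded as $t$ varies. By (5) and (8),
$$\psi(\bar x)\le Ct^2$$
with $C$ independent of $t$.

Consider the hyperplane $\Pi=\{x\mid x_1=2\}\subseteq E$. On $\Pi$ we have $r\ge2t$ and $a-b=(0,\dots,0,2,\dots,2)^\top$, with $m-n$ entries equal to $2$. Hence $F(x)-G(x)$ is a vector $\bar p$ that depends neither on $x\in\Pi$ nor on $t$.

Introduce the fixed instance $F_0(u)=u+\bar p$, $G_0(u)=u$, where $u\in\mathbb R^m$. By (3), its natural residual is $\|u-u^*\|$, where $u^*=R(\bar p/2)-\bar p/2$ is its solution. It is strongly monotone; let $\eta_0$ be its constant in (4). For $x\in\Pi$ and $u=G(x)$ we have $(F(x),G(x))=(F_0(u),G_0(u))$. Consequently
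$$2t\le r(x)=\|u-u^*\|\le\eta_0\big(\psi(x)+\psi(x)^\alpha\big)\qquad\forall x\in\Pi .$$

Put $\epsilon=(C+1)t^2$. Since $\alpha>1/2$, we have $\eta_0(\epsilon+\epsilon^\alpha)<2t$ for small $t$, and then $\psi>\epsilon$ on $\Pi$. The component of $\{\psi<\epsilon\}$ containing $\bar x$ therefore lies in $\{x_1>2\}$ and misses the solution $0$. It is bounded by (4) applied to $\mathcal P_t$, so it is a trap.

(2) On an admissible instance, $F(x)^\top G(x)$ is convex, and hence so is $\varphi(x)$. Each nonempty level set is convex and contains $X^*$. Moreover, for $x^*\in X^*$,
$$\begin{aligned}(x-x^*)^\top M^\top N(x-x^*)&=F(x)^\top G(x)-F(x^*)^\top G(x)-G(x^*)^\top F(x)\\&\le\max\{1,\|F(x^*)\|,\|G(x^*)\|\}\,\varphi(x).\end{aligned}$$
If $M^\top N$ is positive definite, this gives (4) with $\alpha=1/2$.

(3) The exponent is given by Lemma 2.1. If $n=m$, then $M+N$ is invertible and we may use $z$ as the variable. Then $y=Tz+y^0$ with $\|T\|\le1$. The map $S(z)=R(Tz+y^0)$ is nonexpansive, has a fixed point, and satisfies $r=\|z-S(z)\|$. For $z_\lambda=(1-\lambda)z+\lambda S(z)$ with $0\le\lambda\le1$,
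$$\|z_\lambda-S(z_\lambda)\|\le\|z_\lambda-S(z)\|+\|z-z_\lambda\|=\|z-S(z)\| .$$
By the Krasnosel'skii–Mann theorem [17], the iterates $z^{j+1}=(z^j+S(z^j))/2$ of such a map converge to a fixed point. If $z^0\in\{r<\epsilon\}$, the polygon through the iterates, together with its limit, is a connected subset of $\{r<\epsilon\}$. Thus every component contains a solution. $\square$

The remaining lower bounds apply to arbitrary continuous functions of $x$ that are comparable with $r$. These functions may depend on the data $M,N,p,q$ in any way.

**Theorem 3.2** *Let $\mathcal K=\mathbb R^m_+$ and $1\le n<m$. There is a bounded set $\Omega\subset\mathbb R^{2m}$ with the following property. Let $L>0$, and let $\theta:\mathbb R_+\to\mathbb R_+$ satisfy $\theta(s)/s^2\to\infty$ as $s\downarrow0$. Then there is a regular instance in $n$ variables on which every continuous $f$ satisfying*
$$\theta(r(x))\le f(x)\le Lr(x)\qquad\text{whenever }(F(x),G(x))\in\Omega$$
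*has at least $2^n-1$ traps in a single level set.*

*Proof* Take $\mathcal P_t$ with $d=n$, and consider the $2^n$ disjoint closed unit balls around the zeros of $g$. Let $\Omega$ be the set of all values of $(F,G)$ on these balls for $0<t\le1$. It is bounded.

By (8) and compactness, there are $c,C>0$, independent of $t$, such that $r\le Ct^2$ at the centres and $ct\le r\le Ct$ on the boundary spheres. Put $\epsilon=(LC+1)t^2$. Then $f<\epsilon$ at the centres. On the spheres,
$$f\ge c^2t^2\inf_{0<s\le Ct}\theta(s)/s^2>\epsilon$$
for all small $t$. Hence each ball contains a component of $\{f<\epsilon\}$. Only the ball around $0$ contains a solution. $\square$

For $n=m-1$ this gives $2^{m-1}$ components, which is optimal within a factor of two. Indeed, $r$ is convex on each of the $2^m$ polyhedra obtained by requiring $F_i\le G_i$ or $F_i\ge G_i$ for every $i$. So its level sets never have more than $2^m$ components.

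Traps can also be large.

**Theorem 3.3** *Let $\mathcal K=\mathbb R^{n+1}_+$ and $D\ge1$. There is a regular instance in $n$ variables whose feasible set $\{F\ge0,\ G\ge0\}$ is a simplex, and on which every continuous $f$ with $r\le f\le Dr$ has a trap containing at least the fraction $1-e^{-n/(3D)}$ of the volume of this simplex.*

*Proof* Let $\mathbf 1$ be the vector of ones, $\sigma=\mathbf 1^\top x$ and $t=1/(16nD)$. Set
$$F(x)=\binom{\mathbf 1+x}{t\sigma},\qquad G(x)=\binom{2nt^2x}{t(1-\sigma)} .$$
Then $h^\top M^\top Nh=t^2(2n\|h\|^2-(\mathbf 1^\top h)^2)\ge nt^2\|h\|^2$. The feasible set is $\Delta=\{x\ge0,\ \sigma\le1\}$, its interior points are strictly feasible, and $0$ is a non-degenerate solution. Thus the instance is regular.

On the hyperplane $\sigma=1/2$ we have $f\ge r\ge t/2$. On the convex set $\Delta'=\{x\in\Delta\mid 1-\sigma\le1/(3D)\}$,
$$f\le D\big(2nt^2+t(1-\sigma)\big)\le t/8+t/3<t/2 .$$
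Hence $\Delta'$ lies in a single component of $\{f<t/2\}$. This component is contained in $\{\sigma>1/2\}$ and is bounded by Lemma 2.1, so it is a trap. Finally,
$$\operatorname{vol}\Delta'/\operatorname{vol}\Delta=1-\big(1-1/(3D)\big)^n\ge1-e^{-n/(3D)}. \qquad\square$$

**Remark 3.1** After scaling, the Fischer–Burmeister residual satisfies $r\le f\le(3+2\sqrt2)r$ by [8], so Theorems 3.2 and 3.3 apply to it. Keeping the multipliers as variables does not remove the spurious minimizers. Let $\Phi$ be the componentwise Fischer–Burmeister map, and put
$$\tilde f(x,\lambda)=\big(\|\Phi(F(x),\lambda)\|^2+\|G(x)-\lambda\|^2\big)^{1/2}.$$
The function $f=\min_\lambda\tilde f$ is Lipschitz. It lies within absolute constant factors of $r$: take $\lambda=G(x)$ for the upper bound, and use $r\le\|\min\{F,\lambda\}\|+\|G-\lambda\|$ for the lower bound. Each local minimizer of $f$, paired with a minimizing $\lambda$, is a local minimizer of $\tilde f$.

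The instances above become ill conditioned as $t\to0$. We now determine exactly what can be achieved when $k(M,N)$ is bounded away from $1$. Define
$$D(k)=\begin{cases}1,&0\le k\le1/\sqrt2,\\[2pt] \dfrac1{2k\sqrt{1-k^2}},&1/\sqrt2\le k<1.\end{cases}$$
For $1/\sqrt2\le k<1$, put $\gamma=\sqrt{1-k^2}/k$, so that $D(k)=(\gamma+\gamma^{-1})/2$. Let
$$W(Y,Z)=\Big(\sqrt{(Z^2-Y^2)_+}-\gamma Y\Big)_+,\qquad \psi_k(w)=\sup_{w'\in\mathcal C}W\big(\|y-y'\|,\|z-z'\|\big), \tag{9}$$
where $(y',z')$ are the coordinates of $w'$. For $k<1/\sqrt2$, put $\psi_k=\psi_{1/\sqrt2}$.

**Lemma 3.3** *The function $\psi_k$ is a Lipschitz residual, and $r\le\psi_k\le D(k)\,r$. In particular, $\psi_k=r$ for $k\le1/\sqrt2$.*

*Proof* We may assume $k\ge1/\sqrt2$. The choice $y'=y$, $z'=R(y)$ gives $\psi_k\ge r$.

For any $w'\in\mathcal C$, write $Y=\|y-y'\|$ and $Z=\|z-z'\|$. Since $R$ is nonexpansive, $Z\le r+Y$. By the arithmetic–geometric mean inequality,
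$$\sqrt{(Z^2-Y^2)_+}\le\sqrt{r(r+2Y)}\le\frac r{2\gamma}+\frac{\gamma(r+2Y)}2=D(k)\,r+\gamma Y .$$
Thus $\psi_k\le D(k)r$.

The function $W$ is continuous on $\mathbb R^2_+$. Where it is positive, $H=\sqrt{Z^2-Y^2}$ exceeds $\gamma Y$, so the gradient $(-Y/H-\gamma,\ Z/H)$ is bounded in terms of $\gamma$ alone. Hence $W$ is Lipschitz. So is $\psi_k$, being a finite-valued supremum of functions with a common Lipschitz constant. $\square$

**Theorem 3.4** *Let $0\le k<1$.*

1. *On every admissible instance with $k(M,N)\le k$, the function $\psi_k(x)$ is nondecreasing along each ray from the solution, and so it has no trap. If $k(M,N)<k$, it is strictly increasing along these rays, and the solution is its only local minimizer.*
2. *Suppose that $\mathcal K$ is not a subspace, $1\le n<m$ and $k>1/\sqrt2$. There is an admissible instance in $n$ variables with $k(M,N)=k$ on which every continuous $f$ with $r\le f\le Dr$ and $D<D(k)$ has a trap.*

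*Proof* (1) Again we may assume $k\ge1/\sqrt2$. Along a ray $x^*+\tau h$, with $h\ne0$ and $\tau\ge0$, the coordinates of $(F,G)$ are $y^*+\tau\xi$ and $z^*+\tau\zeta$, where $\zeta\ne0$ and $\|\xi\|\le k\|\zeta\|$. Hence
$$\beta:=\|\zeta\|^2-\|\xi\|^2>0,\qquad \nu:=\sqrt\beta-\gamma\|\xi\|\ge0,$$
and $\nu>0$ if $k(M,N)<k$.

Fix $w'\in\mathcal C$, and let $Y(\tau)$ and $Z(\tau)$ be the two distances in (9). Then $Q=Z^2-Y^2$ is a quadratic polynomial in $\tau$ with leading coefficient $\beta$. We have $Q(0)\le0$, because $z^*=R(y^*)$ and $z'=R(y')$. Therefore
$$Q(\tau)=\beta(\tau-\tau_1)(\tau-\tau_2)\qquad\text{with }\tau_1\le0\le\tau_2 .$$
On $[0,\tau_2]$ we have $W=0$. For $\tau>\tau_2$,
$$\frac{d}{d\tau}\sqrt{Q(\tau)}=\sqrt\beta\,\frac{(\tau-\tau_1)+(\tau-\tau_2)}{2\sqrt{(\tau-\tau_1)(\tau-\tau_2)}}\ge\sqrt\beta ,$$
while $\gamma Y(\tau)$ has Lipschitz constant $\gamma\|\xi\|$. So, once $W(Y(\tau),Z(\tau))$ is positive, it grows at rate at least $\nu$.

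For $\tau>0$ we have $\psi_k(x^*+\tau h)>0$ by Lemmas 2.1 and 3.3, so only positive terms matter in the supremum (9). It follows that
$$\psi_k(x^*+\tau'h)\ge\psi_k(x^*+\tau h)+\nu(\tau'-\tau)\qquad(0<\tau<\tau').$$
In particular, every nonempty level set is star-shaped about $x^*$. If $\nu>0$, moving toward $x^*$ from any other point strictly decreases $\psi_k$.

(2) Put $\kappa=\sqrt{1-k^2}$, and use Lemma 3.1 with $d=1$. In the coordinates $y=(a-b)/2$, $z=(a+b)/2$, formula (6) reads
$$r^2=(z_1-|y_1|)^2+\sum_{i>1}(z_i-y_i)^2 .$$
Define an instance by
$$(y_1,z_1)=(kx_1,\ k),\qquad (y_i,z_i)=(0,\ x_i)\ \ (2\le i\le n),\qquad (y_m,z_m)=\Big(\frac{k^2x_1}\kappa,\ \kappa+\frac{x_1}\kappa\Big),$$
with all other coordinates zero. Choose $\rho$ so that (6) is valid for $\|x\|\le2$.

In a direction $h$, the linear parts of $y$ and $z$ have squared norms $k^2h_1^2/\kappa^2$ and $h_1^2/\kappa^2+\sum_{i\ge2}h_i^2$. Hence $k(M,N)=k$. For $\|x\|\le2$,
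$$r(x)^2=k^2(1-|x_1|)^2+\kappa^2(1+x_1)^2+\sum_{i=2}^nx_i^2 .$$
So $(-1,0,\dots,0)^\top$ is a solution, and it is unique by Lemma 2.1.

Let $s=2k^2-1\in(0,1)$ and $\bar x=(s,0,\dots,0)^\top$. Note that $s^2+4k^2\kappa^2=1$. On the closed ball of radius $s$ around $\bar x$ we have $x_1\ge0$ and $\|x\|\le2$, and therefore
$$r(x)^2=1-2sx_1+\|x\|^2=4k^2\kappa^2+\|x-\bar x\|^2 .$$
Thus $f\ge r=1$ on the boundary sphere, whereas $f(\bar x)\le2k\kappa D<1$. The component of $\{f<1\}$ containing $\bar x$ lies in the ball, which contains no solution. It is a trap. $\square$

Taking $f=r$ gives the exact range in which the natural residual itself is safe.

**Corollary 3.1** *Suppose that $\mathcal K$ is not a subspace, $1\le n<m$ and $0\le k<1$. The natural residual has no trap on any admissible instance in $n$ variables with $k(M,N)\le k$ if and only if $k\le1/\sqrt2$.*

The condition $k(M,N)\le1/\sqrt2$ is easy to check. It says that $\|Mh\|^2+\|Nh\|^2\le6\,h^\top M^\top Nh$ for all $h$.

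We close this section with two small examples.

**Example 3.1** Let $\mathcal K=\mathbb R^2_+$, $n=1$, and
$$F(x)=(12x,\ 1+41x)^\top,\qquad G(x)=(24-12x,\ 9x)^\top .$$
The instance is regular, with $X^*=\{0\}$ and $k(M,N)=4/5$. By Lemma 2.1, $r$ gives a global error bound without a square root. Yet for $x\ge1$,
$$r(x)^2=225\,(x-1.28)^2+14.4^2 ,$$
so the interval $(1,\,1.56)$ is a trap at level $15$. The ratio $15/14.4=25/24$ equals $D(4/5)$.

**Example 3.2** Let $\mathcal K=\mathbb R_+$, $F(x)=x$ and $G(x)=1$. All hypotheses of [6, Theorem 3.4] hold. For $x\ge1$, however, $r(x)=1$ and $\operatorname{dist}(x,X^*)=x$. So the global bound stated there needs a further assumption. For the classical problem, [18] characterizes when such a bound holds. None of our proofs relies on [6].

## 4 Conclusions and Discussions

For overdetermined monotone GLCPs over a polyhedral cone that is not a subspace, the square root can be removed from the error bound of a locally Lipschitz residual in $(F(x),G(x))$ only by admitting traps. One missing variable is enough to cause this. Over the orthant, strict feasibility and non-degeneracy do not prevent it. When $k(M,N)\le k<1$, the exact worst-case cost of removing the traps is the factor $D(k)$. The residual $\psi_k$ attains it, although it depends only on $\mathcal K$ and $k$.

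These results concern the shape of residuals. They do not make the problems hard to solve, since the convex function $\varphi$ remains available, and a method taking long steps may jump out of a trap. We have not addressed how to evaluate $\psi_k$ efficiently for a general polyhedral cone. We also leave open the factor of two in the maximal number of components when $n=m-1$.
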